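\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\La}{\Lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\To}{\Rightarrow}
\renewcommand{\bar}[1]{\overline{#1}}

\begin{document}

\title{Necessary and sufficient conditions for the asymptotic normality of Pearson's statistic at a nonzero correlation and under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ be Pearson's correlation statistic for a sample from an arbitrary pair $(Y,Z)$, and let $0<|\rho|<1$. Necessary and sufficient conditions are found for $R-\rho$ to be asymptotically standard normal under some norming. No moments are assumed. For the norming $\sqrt n$, a nondegenerate centered normal limit exists exactly when the variances are finite, the correlation is $\rho$, the influence function has a finite nonzero variance, and $t^{8/3}\P(|Y|+|Z|>t)\to0$. The same criterion applies to Fisher's transform of $R$. It is derived from a converse to the delta method, valid under a curvature condition.

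For independent $Y$ and $Z$, again without moment assumptions, we determine when $\sqrt n\,R$ has a nondegenerate centered normal limit. There are three families of such populations. In one of them, neither variable is normal, and one may be Cauchy. The classification extends to all normings if both means are finite or one variance is finite, but not in general.
\end{abstract}

\tableofcontents

\section{Introduction}

Given independent copies $(Y_1,Z_1),\dots,(Y_n,Z_n)$ of a pair $(Y,Z)$ of nondegenerate random variables (r.v.'s), Pearson's statistic is
\[
R:=R_n:=\frac{\sum_i(Y_i-\bar Y)(Z_i-\bar Z)}{S_YS_Z},\qquad S_Y^2:=\sum_i(Y_i-\bar Y)^2,
\]
with $S_Z$ defined likewise and $R:=0$ if $S_YS_Z=0$. If the fourth moments are finite and $\rho$ is the correlation coefficient, then $\sqrt n(R-\rho)$ is asymptotically normal \cite{cramer}. For standardized $Y$ and $Z$, the limit variance is $\E\La^2$, where
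\begin{equation}\label{eq:La}
\La:=\lambda(Y,Z),\qquad\lambda(y,z):=yz-\tfrac\rho2\,(y^2+z^2).
\end{equation}
Under sixth moments, Pinelis and Molzon \cite{PM} proved a Berry--Esseen bound for $R$. Also under sixth moments, Pinelis \cite{pin} constructed, for a given model and significance level, a transform of $R$ that removes the first Edgeworth term, and compared it with Fisher's transform $R_F:=\tanh^{-1}R$.

Both papers single out the two lines on which $\lambda$ vanishes. Mass on these lines does not affect the linear term of $R$, however far out it lies. This suggests that fourth moments are not the true condition, and it leads to a question that precedes any comparison of transforms: for which populations is there a normal limit at all?

For Student's statistic, the corresponding question was raised by Logan, Mallows, Rice and Shepp \cite{LMRS} and answered by Gin\'e, G\"otze and Mason \cite{GGM}; see also \cite{CG}. There the limit is standard normal exactly when the population has mean zero and belongs to the domain of attraction $\D$ of the normal law. For Pearson's statistic the answer has a different form.

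Let $G$ denote a standard normal r.v.\ and $\To$ convergence in distribution. Fix a number $\rho$ with $0<|\rho|<1$. We shall describe all populations for which $(R-\rho)/s_n\To G$ for some constants $s_n>0$ (Theorem~\ref{th:rho}). In particular, for $\sigma>0$, one has $\sqrt n(R-\rho)\To\sigma G$ if and only if the variances are finite, the correlation is $\rho$, and
\begin{equation}\label{eq:83}
\E\La^2=\sigma^2,\qquad t^{8/3}\P(|Y|+|Z|>t)\to0\quad(t\to\infty).
\end{equation}

Now let $Y$ and $Z$ be independent, as under the null hypothesis of the usual correlation test. Put $\kappa(y):=\max(-1,\min(y,1))$, and call $Y$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\E\kappa(Y/x)^3=o\big(\E\kappa(Y/x)^2\big)\quad(x\to\infty).
\end{equation}
Every symmetric r.v.\ is balanced. We shall see (Theorem~\ref{th:ind}) that $\sqrt n\,R\To\sigma G$ with $\sigma>0$ in exactly three situations, up to the interchange of $Y$ and $Z$:
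\begin{itemize}
\item[(a)] $Y,Z\in\D$, and an explicit ratio of norming constants tends to $\sigma$;
\item[(b)] $Z$ is normal and $\sigma=1$;
\item[(c)] $|Z-\E Z|$ is distributed as a multiple of $|G|$, $Y$ is balanced, and $\sigma=1$.
\end{itemize}

The sufficiency of (b) is classical and goes back to Fisher's geometric argument \cite{fisher}. That of (a) rests on Maller's theorem \cite{maller} that $\D$ is closed under independent products. Family (c) and the completeness of the list appear to be new. H\'ajek's criterion \cite{hajek} for permutation statistics concerns conditional laws with negligible scores, and negligibility may fail in (b) and (c). A necessary and sufficient condition in a different problem, for spectral statistics of large correlation matrices, is given in \cite{LPXZ}.

Section~\ref{sec:delta} contains a converse to the delta method for general smooth statistics. Section~\ref{sec:rho} applies it to $R$ and its transforms. Section~\ref{sec:ind} treats independent pairs, and Section~\ref{sec:concl} sums up and lists the cases left open.

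\section{A converse to the delta method for smooth nonlinear statistics}\label{sec:delta}

\subsection{Notation and standard facts}

For a nondegenerate r.v.\ $X$ with independent copies $X_i$, put $g_X(x):=\E\kappa(X/x)^2$. For large $n$, define $b_n(X)$ by $n\,g_X(b_n(X))=1$. We use the following facts; for the first two, see \cite{feller,kal} and \cite[Theorem~26.1]{sato}.

\begin{itemize}
\item[(F1)] $X\in\D$ if and only if $\P(|X|>x)=o(g_X(x))$ as $x\to\infty$. In that case $\E|X|<\infty$. If also $\E X=0$, then $b_n=b_n(X)$ is regularly varying with index $1/2$, $b_n^2/n\to\E X^2\in(0,\infty]$, $\sum_1^nX_i/b_n\To G$, and $\sum_1^nX_i^2/b_n^2\to1$ in probability.

For any nondegenerate $X$ and constants $m_n$, no subsequence of $\sqrt n(\bar X-m_n)$ tends to $0$ in probability. If $\sqrt n\,\bar X$ is tight, then $\E X^2<\infty$.

\item[(F2)] A limit in distribution of sums of $n\to\infty$ independent identically distributed (iid) vectors is infinitely divisible. If the summands tend to $0$ in probability, its L\'evy measure is the vague limit, off the origin, of $n$ times their law. An infinitely divisible r.v.\ $X$ with $\E e^{cX^2}<\infty$ for some $c>0$ is normal or constant.

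\item[(F3)] Let the probability that one observation falls in a set $B_n$ be of exact order $1/n$. Condition a fixed number $j$ of specified observations to fall in $B_n$. Then permutation-invariant events whose probabilities tended to $0$ retain this property. Indeed, after a random permutation the new sample has density $\binom Kj/\E\binom Kj$ with respect to the old one, where $K$ counts the observations in $B_n$. This density is bounded in $L^2$.

\item[(F4)] If $n\,g_X(x)\le1$ and $n$ is large, then, by Markov's inequality,
\[
\P\Big(\sum_1^nX_i^2\le10x^2\Big)\ge(1-1/n)^n-1/10>1/4.
\]

\item[(F5)] If $\E X^2=\infty$, then $1+\bar X^2=o_P(\bar{X^2})$. This follows from the law of large numbers and the bound $|\bar X|\le M+(\bar{X^2}\,p_M)^{1/2}$, where $p_M$ is the fraction of the $|X_i|$ exceeding $M$.
\end{itemize}

\subsection{Asymptotic normality forces concentration of the sample mean}

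Let $f\colon\R^p\to\R$ be a Borel function, twice continuously differentiable near $0$, with $f(0)=0$. Write $L:=f'(0)$ and $H:=f''(0)$, viewed as a linear and a bilinear form. Say that $f$ is \emph{curved along} a set $\mathcal S\subseteq\R^p$ if no limit $w$ of $v/|v|$, with $v\in\mathcal S$ and $|v|\to\infty$, satisfies
\[
Lw=0\quad\text{and}\quad H(w,w)=0.
\]
This holds for every $\mathcal S$ if $H$ is definite on the kernel of $L$.

In this subsection, $f$ is curved along $\mathcal S$, and $(V^{(n)})$ is a tight sequence of $\mathcal S$-valued random vectors. Let $V_i,V_i'$ be independent copies of $V^{(n)}$, with means $\bar V_n,\bar V_n'$ over $i\le n$. Put $W_i:=V_i'-V_i$, $k:=\lfloor n/2\rfloor$, and
\[
\de:=\frac1n\sum_{i\le k}W_i,\qquad\de':=\frac1n\sum_{k<i\le2k}W_i,\qquad q:=\frac1n\Big(\sum_{i\le k}|W_i|^2\Big)^{1/2}.
\]
We shall isolate the quadratic term of $f$ by a mixed difference. This is in the spirit of the decoupling used by Gin\'e and Zinn \cite{GZ} for degenerate $U$-statistics.

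\begin{lemma}\label{lem:q}
Suppose that $t_n\sqrt n\to\infty$,
\[
L\de=o_P(|\de|+t_n),\quad\text{and}\quad H(\de,\de')=o_P(|\de||\de'|+t_n^2).
\]
Then $q=o_P(t_n)$.
\end{lemma}

\begin{proof}
Otherwise, for some $\vp>0$, the events $E_n:=\{q>\vp t_n\}$ have probability at least $\vp$ along a subsequence. Given the $W_i$ up to their signs, $u:=\de/q$ is a Rademacher sum with second moment $1$ and fourth moment at most $3$. So we may assume that the law of $u$ given $E_n$ converges to a law $\pi$.

Since $\de'$ is an independent copy of $\de$, the hypotheses show that $L=0$ $\pi$-almost everywhere and $H=0$ $(\pi\times\pi)$-almost everywhere. Hence both forms vanish on the linear span $N$ of the support of $\pi$. Let $\Pi$ be the orthogonal projection onto $N^\perp$, and define $q_\Pi$ as $q$, with $\Pi W_i$ in place of $W_i$. By uniform integrability,
\begin{equation}\label{eq:qPi}
\E(q_\Pi^2/q^2\mid E_n)=\E(|\Pi u|^2\mid E_n)\to0.
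\end{equation}
Since $f$ is curved along $\mathcal S$, there is a $C$ with $|v|\le C(1+|\Pi v|)$ on $\mathcal S$.

Choose $M\ge1$ with $\P(|V^{(n)}|>M)\le\vp/8$ for all $n$. Let $\Sigma:=\sum_{i\le k}(|\Pi V_i|^2+|\Pi V_i'|^2)$, and let $\Sigma^*$ be the part of this sum with $\min(|V_i|,|V_i'|)>M$. Given the unordered collection of the $2k$ vectors, their pairing is uniformly random. Hence $\E(\Sigma^*/\Sigma)\le\vp/4$, where $0/0:=0$, and so $\Sigma^*\le\Sigma/2$ with probability at least $1-\vp/2$.

Each term of $\Sigma-\Sigma^*$ is at most $2|\Pi W_i|^2+3M^2$. With probability at least $1-\vp/2$, therefore, $\Sigma\le4n^2q_\Pi^2+3nM^2$ and
\[
q^2\le C'(q_\Pi^2+M^2/n).
\]
This holds on at least half of $E_n$, where $nq^2\ge\vp^2nt_n^2\to\infty$. We have reached a contradiction with \eqref{eq:qPi}.
\end{proof}

\begin{proposition}\label{prop:conc}
Suppose that $\bar V_n\to0$ in probability, that $f\big((\bar V_n+\bar V_n')/2\big)$ has the law of $f(\bar V_{2n})$, and that $(f(\bar V_n)-m_n)/s_n\To G$ for some $m_n\in\R$ and $s_n>0$. Put $r_n:=\max(s_n,n^{-1/2})$. Then
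\begin{gather}
\bar V_n-\bar V_n'=o_P(\sqrt{r_n}),\label{eq:c1}\\
n\P(|V^{(n)}|>\vp n\sqrt{r_n})\to0\quad\text{for each }\vp>0,\label{eq:c2}\\
r_{2n}\le\tfrac34\,r_n\quad\text{for all large }n.\label{eq:c3}
\end{gather}
\end{proposition}

\begin{proof}
Since $f(\bar V_n)\to0$ in probability, $r_n\to0$. Write $x:=\bar V_n$. The vectors $x$, $x+\de$, $x+\de'$, $x+\de+\de'$ have the same law, and
\begin{align*}
f(x+\de)-f(x)&=L\de+o_P(|\de|),\\
f(x+\de+\de')-f(x+\de)-f(x+\de')+f(x)&=H(\de,\de')+o_P(|\de||\de'|).
\end{align*}
Both left sides are $O_P(r_n)$. So Lemma~\ref{lem:q} applies with $t_n=K_n\sqrt{r_n}$ for every $K_n\to\infty$. Thus $q$, and hence $\de$, is $O_P(\sqrt{r_n})$.

Let $\zeta$ be a subsequential limit in distribution of $\de/\sqrt{r_n}$, and $\zeta'$ an independent copy. The vector $\zeta$ is symmetric and infinitely divisible; let $\Gamma$ be the covariance matrix of its Gaussian part. The second identity above gives
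\[
\P(|H(\zeta,\zeta')|>t)\le4\P(|G|\ge t/4),
\]
so that $\E\exp\{cH(\zeta,\zeta')^2\}<\infty$ for some $c>0$. By (F2), given $\zeta'$, the r.v.\ $H(\zeta,\zeta')$ is centered normal, and its variance $|\Gamma^{1/2}H\zeta'|^2$ is less than $1/(2c)$. The symmetric infinitely divisible vector $\Gamma^{1/2}H\zeta'$ is thus bounded, and so it is $0$. Hence $H(\zeta,\zeta')=0$ almost surely.

It follows that $H(\de,\de')=o_P(r_n)$. Lemma~\ref{lem:q} now applies with $t_n=\sqrt{r_n}$ and yields $\sum_1^n|W_i|^2=o_P(n^2r_n)$. Conditioning on the $W_i$ up to signs, we get \eqref{eq:c1}. We also get $n\P(|W_1|>\vp n\sqrt{r_n}/2)\to0$, which implies \eqref{eq:c2} by tightness.

By \eqref{eq:c1} and Taylor's formula,
\[
f\big((\bar V_n+\bar V_n')/2\big)=\tfrac12f(\bar V_n)+\tfrac12f(\bar V_n')+o_P(r_n).
\]
Comparing the asymptotic laws of the two sides, we find $s_{2n}=s_n/\sqrt2+o(r_n)$. This gives \eqref{eq:c3}.
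\end{proof}

\subsection{The exact range of the delta method under curvature}

For a fixed distribution, the doubling inequality \eqref{eq:c3} also controls the center of the sample mean. This leads to

\begin{theorem}\label{th:delta}
Let $V$ be a zero-mean random vector such that $LV$ is nondegenerate and $f$ is curved along the support of $V$. Let $\bar V_n$ be the mean of $n$ independent copies of $V$, and $b_n:=b_n(LV)$. Then $(f(\bar V_n)-m_n)/s_n\To G$ for some $m_n\in\R$ and $s_n>0$ if and only if
\begin{equation}\label{eq:delta}
LV\in\D\quad\text{and}\quad n\P\big(|V|>\sqrt{nb_n}\,\big)\to0.
\end{equation}
In that case $s_n\sim b_n/n$, $m_n=o(s_n)$, and $f(\bar V_n)=L\bar V_n+o_P(s_n)$.
\end{theorem}

If $\E(LV)^2<\infty$, then \eqref{eq:delta} says that $t^{4/3}\P(|V|>t)\to0$. The exponent $4/3$ is familiar from sufficient conditions for the normality of $U$-statistics \cite{KB}. The main content of the theorem is the necessity.

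\begin{proof}
Assume \eqref{eq:delta}. The sequence $c_n:=\sqrt{nb_n}$ is regularly varying with index $3/4$, so its asymptotic inverse $c^{\leftarrow}$ has index $4/3\in(1,2)$. Since $\P(|V|>t)=o(1/c^{\leftarrow}(t))$, Karamata's theorem gives
\begin{equation}\label{eq:kar}
n\E\min(|V|^2,c_n^2)=o(c_n^2),\qquad n\E|V|\mathbf 1\{|V|>c_n\}=o(c_n).
\end{equation}
By truncation, $|\bar V_n|^2=o_P(c_n^2/n^2)=o_P(b_n/n)$. So $f(\bar V_n)=L\bar V_n+o_P(b_n/n)$, and (F1) applies.

Conversely, apply Proposition~\ref{prop:conc} with $V^{(n)}=V$. By \eqref{eq:c1} and Fubini's theorem, $\bar V_n-d_n=o_P(\sqrt{r_n})$ for some nonrandom $d_n$, and necessarily $d_n\to0$. The vector $\bar V_{2n}$ is within $o_P(\sqrt{r_n})$ of both $d_n$ and $d_{2n}$. Hence $|d_{2n}-d_n|=o(\sqrt{r_n})$ and, by \eqref{eq:c3},
\[
|d_n|\le\sum_{j\ge0}|d_{2^{j+1}n}-d_{2^jn}|=o(\sqrt{r_n}).
\]
Thus $f(\bar V_n)=L\bar V_n+o_P(r_n)$.

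If $\sqrt n\,s_n\to0$ along a subsequence, then $\sqrt n(L\bar V_n-m_n)\to0$ in probability along it, contrary to (F1). So $r_n=O(s_n)$ and $(L\bar V_n-m_n)/s_n\To G$. This gives $LV\in\D$, $s_n\sim b_n/n$, and $m_n=o(s_n)$. The tail condition follows from \eqref{eq:c2}.
\end{proof}

\begin{remark}\label{rem:se}
Under \eqref{eq:delta}, the plug-in standard error
\[
\hat s_n:=\frac1n\Big(\sum_i\big(f'(\bar V_n)(V_i-\bar V_n)\big)^2\Big)^{1/2}
\]
satisfies $n\hat s_n/b_n\to1$ in probability. Indeed, this holds with $L$ in place of $f'(\bar V_n)$, by (F1). By \eqref{eq:kar}, the replacement changes $\hat s_n$ by $O_P\big(|\bar V_n|(\sum_i|V_i|^2)^{1/2}/n\big)=o_P(b_n/n)$.
\end{remark}

\section{The Pearson statistic and its transforms at a nonzero correlation}\label{sec:rho}

Fix $\rho$ with $0<|\rho|<1$. Nothing is assumed about the moments of $(Y,Z)$, so for now $\rho$ is only a number.

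\subsection{Convergence of $R$ restricts the marginals}

\begin{lemma}\label{lem:three}
If $R\to\rho$ in probability, then $Y,Z\in\D$.
\end{lemma}

\begin{proof}
Suppose that $Y\notin\D$. Then, along some sequence $x\to\infty$ and with $n:=\lfloor1/g_Y(x)\rfloor$, the probability $\P(|Y|>x)$ is of exact order $1/n$. Besides the sample, draw three independent points $(Y_j^*,Z_j^*)$ from the law of $(Y,Z)$ given $|Y|>x$. Put
\[
y_j:=(Y_j^*-\bar Y)/S_Y,\qquad z_j:=(Z_j^*-\bar Z)/S_Z.
\]
If the points with $j\in J\subseteq\{1,2,3\}$ are appended to the sample, its correlation becomes $C_J/\sqrt{A_JB_J}+O(1/n)$, where
\[
A_J:=1+\sum_Jy_j^2,\qquad B_J:=1+\sum_Jz_j^2,\qquad C_J:=R+\sum_Jy_jz_j.
\]
By (F3), all eight correlations tend to $\rho$ in probability. By (F4), $\min_j|y_j|\ge1/4$ with probability bounded away from $0$. So we can select a sequence of outcomes along which
\[
\min_j|y_j|\ge1/4\quad\text{and}\quad C_J/\sqrt{A_JB_J}\to\rho\ \text{ for every }J.
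\]

Take $J=\{j\}$. Then $|z_j|$ is bounded away from $0$, since otherwise $|\rho|\le|\rho|/\sqrt{1+1/16}$. Also, $\min(|y_j|,|z_j|)$ is bounded, since otherwise $|\rho|=1$. For $i\ne j$, these bounds imply
\[
A_{\{i,j\}}B_{\{i,j\}}=O(y_i^2z_j^2+y_j^2z_i^2).
\]
Now $Q_J:=C_J^2-\rho^2A_JB_J=o(A_JB_J)$, while
\[
Q_{\{i,j\}}-Q_{\{i\}}-Q_{\{j\}}+Q_\emptyset=2y_iz_iy_jz_j-\rho^2(y_i^2z_j^2+y_j^2z_i^2).
\]
With $\theta_j:=\ln|z_j/y_j|$, it follows that $\cosh(\theta_i-\theta_j)\to\rho^{-2}$. So the three distances between $\theta_1,\theta_2,\theta_3$ have the same finite positive limit, which is impossible for points on a line.
\end{proof}

\subsection{The criterion}

As in \cite{PM,pin}, write $R-\rho=f(\bar V_n)$, where $V:=v(Y,Z)$,
\[
v(y,z):=(y,\ z,\ y^2-1,\ z^2-1,\ yz-\rho),
\]
\[
f(v):=\frac{\rho+v_5-v_1v_2}{\sqrt{1+v_3-v_1^2}\,\sqrt{1+v_4-v_2^2}}-\rho,
\]
and $f:=-\rho$ where this is undefined. With $A:=S_Y^2/n$ and $B:=S_Z^2/n$, one has the identity
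\begin{equation}\label{eq:id}
\sqrt{AB}\,(R-\rho)=\bar\La-\lambda(\bar Y,\bar Z)+\tfrac\rho2\big(\sqrt A-\sqrt B\big)^2.
\end{equation}

The function $f$ is curved along $\mathcal S:=v(\R^2)$. Indeed, the directions of $\mathcal S$ at infinity have the form $w=(0,0,y^2,z^2,yz)$, and $Lw=\lambda(y,z)$. If $Lw=0$, then expanding $f(tw)$ gives $H(w,w)=\rho(y^2-z^2)^2/4$. If this also vanishes, then $z=\pm y$ and $0=\lambda(y,z)=(\pm1-\rho)y^2$, so that $w=0$.

We can now prove

\begin{theorem}\label{th:rho}
Let $Y$ and $Z$ be any nondegenerate r.v.'s, and let $0<|\rho|<1$. Then $(R-\rho)/s_n\To G$ for some $s_n>0$ if and only if $Y$ and $Z$ have finite variances and correlation $\rho$ and, after they are standardized,
\begin{equation}\label{eq:crit}
\La\in\D\quad\text{and}\quad n\P\big(Y^2+Z^2>\sqrt{n\,b_n(\La)}\,\big)\to0.
\end{equation}
Here $\La\in\D$ includes the nondegeneracy of $\La$. In that case $s_n\sim b_n(\La)/n$. In particular, for $s_n=\sigma/\sqrt n$, condition \eqref{eq:crit} is to be replaced by \eqref{eq:83}.
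\end{theorem}

\begin{proof}
By regular variation, constant factors in the threshold in \eqref{eq:delta} are immaterial. So \eqref{eq:crit} is the same as \eqref{eq:delta}. In view of Theorem~\ref{th:delta}, (F1), and the law of large numbers, it suffices to show that $(R-\rho)/s_n\To G$ forces finite variances and a nondegenerate $\La$.

Since $R$ is bounded, $s_n\to0$. By Lemma~\ref{lem:three}, $Y,Z\in\D$. Center both r.v.'s and put
\[
V^{(n)}:=v\big(\sqrt n\,Y/b_n(Y),\ \sqrt n\,Z/b_n(Z)\big).
\]
These vectors are tight. The first four coordinates of $\bar V_n$ tend to $0$ in probability by (F1), and then so does the fifth, because $R\to\rho$. Since $R$ is scale invariant, all hypotheses of Proposition~\ref{prop:conc} hold.

By \eqref{eq:c3}, $r_n=O(n^{-0.4})$ along $n=2^j$. By \eqref{eq:c2}, $n\P(Y^2>2b_n(Y)^2\sqrt{r_n})\to0$. As $b_n(Y)^2=n^{1+o(1)}$, we get $\P(Y^2>2^{0.9j})=o(2^{-j})$. Hence $\E Y^2<\infty$, and likewise $\E Z^2<\infty$.

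Standardize $Y$ and $Z$, and suppose that $\La=0$ almost surely. We may take $\rho>0$. By \eqref{eq:id}, the negative part of $R-\rho$ is $O_P(1/n)$, so $s_n=O(1/n)$. By \eqref{eq:id} again, $\sqrt n(A-B)$ is tight, so $Y^2-Z^2$ has a finite variance. Consequently,
\[
n(R-\rho)\To-\lambda(G_1,G_2)+\rho\,G_3^2/8
\]
for a centered Gaussian vector $(G_1,G_2,G_3)$ with $(G_1,G_2)$ nonsingular. Since $\lambda$ takes negative values, this quadratic form is not zero. A nonzero Gaussian quadratic form is neither constant nor normal, which contradicts the convergence of types theorem.
\end{proof}

\begin{remark}\label{rem:zero}
Let $Y$ and $Z$ be standardized and uncorrelated. By \eqref{eq:id} with $\rho=0$ and (F1), $R/s_n\To G$ for some $s_n$ if and only if $YZ\in\D$. (If $YZ=0$ almost surely, then $nR$ tends in distribution to a product of two independent normal r.v.'s.) No tail condition appears here. So the curvature hypothesis in Theorem~\ref{th:delta} cannot be dropped.
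\end{remark}

\subsection{Transforms of $R$}

Let $\psi$ be continuously differentiable on $(-1,1)$, with $\psi'$ nowhere zero, and extend it monotonically to $[-1,1]$. For $s_n\to0$, the relations
\[
\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)s_n}\To G\qquad\text{and}\qquad\frac{R-\rho}{s_n}\To G
\]
are equivalent, by the delta method for $\psi$ and $\psi^{-1}$. So Theorem~\ref{th:rho} also gives the exact range of asymptotic normality, at a nonzero correlation, of $R_F$ and of the optimal transforms of \cite{pin}.

\begin{example}
Let $U,U'$ be iid and standardized. Consider the model
\[
(Y,Z)=(U\cos\theta+U'\sin\theta,\ U\sin\theta+U'\cos\theta),\qquad\rho=\sin2\theta,\quad|\theta|<\pi/4,
\]
which is the bivariate normal model if $U$ is normal. Here $\La=(1-\rho^2)UU'$, so $\E\La^2=(1-\rho^2)^2$ whatever the law of $U$. Formally, then, Fisher's transform always stabilizes the variance. In fact,
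\[
\sqrt n\,(R_F-\tanh^{-1}\rho)\To G
\]
if and only if $\rho=0$ or $t^{8/3}\P(|U|>t)\to0$. For standardized Student components with $d>2$ degrees of freedom and $\rho\ne0$, this means $d>8/3$.
\end{example}

\section{The model of independence}\label{sec:ind}

In this section $Y$ and $Z$ are independent. We consider three cases and then collect the results.

\subsection{Both marginals in the normal domain of attraction}\label{sub:D}

Let $Y,Z\in\D$ be centered. Then $YZ\in\D$ \cite{maller}. For a short proof, split the event $\{|YZ|>x\}$ according to whether $|Z|\le\sqrt x$. Condition on $Z$ in the first case and on $Y$ in the second. By (F1) and the monotonicity of $g_Z$,
\[
\P(|YZ|>x)\le o(1)\big(\E g_Y(x/|Z|)+\E g_Z(x/|Y|)\big)=o(g_{YZ}(x)).
\]
Next, $n\bar Y\bar Z=O_P(b_n(Y)b_n(Z)/n)=o_P(b_n(YZ))$. By (F1), for all $Y,Z\in\D$,
\begin{equation}\label{eq:sstar}
R/s_n^*\To G,\qquad s_n^*:=\frac{b_n\big((Y-\E Y)(Z-\E Z)\big)}{b_n(Y-\E Y)\,b_n(Z-\E Z)}.
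\end{equation}

\subsection{One marginal with a finite variance}

Let $\E Z=0$ and $\E Z^2=1$. If $\E Y^2<\infty$, center $Y$ as well. Then, in view of (F5), $n\bar Y^2=o_P(\sum_iY_i^2)$ in all cases, and so
\begin{equation}\label{eq:Xn}
\sqrt n\,R=X_n+o_P(1),\qquad X_n:=\sum_ia_iZ_i,\qquad a_i:=Y_i\Big/\Big(\sum_jY_j^2\Big)^{1/2},
\end{equation}
with $0/0:=0$.

Write $g:=g_Y$. Consider the probability measures
\[
\mu_x(dy):=\kappa(y)^2\P(Y/x\in dy)/g(x)
\]
on the compact space $[-\infty,\infty]$. For each weak limit point $\mu$ of $\mu_x$ as $x\to\infty$, call the restriction of $\kappa^{-2}\mu$ to $[-\infty,\infty]\setminus\{0\}$ a \emph{tail measure} of $Y$. Note that $g(x/t)$ and $g(x)$ are of the same order for each fixed $t>0$. So, by (F1), $Y\in\D$ if and only if all its tail measures vanish.

The next proof uses a Laplace representation and a Tauberian step, as is customary for self-normalized weights; compare \cite{breiman,MZ}.

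\begin{lemma}\label{lem:taub}
The r.v.\ $Y$ is balanced if and only if all its tail measures are symmetric. If $\E\sum_ia_i^m\to0$ for some integer $m\ge3$, then $Y\in\D$ when $m$ is even, and $Y$ is balanced when $m$ is odd.
\end{lemma}

\begin{proof}
For $m\ge3$, let
\[
h_m(y):=\frac2{\Gamma(m/2)}\int_0^1y^mt^{m-1}e^{-t^2y^2}\,dt.
\]
Then $|h_m(y)|$ is the gamma distribution function with shape $m/2$, evaluated at $y^2$. In particular, $|h_m(y)|\le1-e^{-y^2}$.

Let $h$ be $\kappa^3$ or $h_m$. Then $h/\kappa^2$ extends continuously to $[-\infty,\infty]$, with value $0$ at $0$. Therefore, if
\begin{equation}\label{eq:h}
\E h(Y/x)=o(g(x)),
\end{equation}
then $\int h(ty)\,\nu(dy)=0$ for every tail measure $\nu$ and all $t>0$. For $h=h_m$ with $m$ even, this gives $\nu=0$.

For odd $h$, put $\nu^o(dy):=\nu(dy)-\nu(-dy)$ on $(0,\infty]$. Letting $t\downarrow0$ shows that $\nu^o\{\infty\}=0$. Differentiation in $t$ then gives
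\[
\int_{(0,1/t)}y^3\,\nu^o(dy)=0\qquad\text{or}\qquad\int_{(0,\infty)}y^me^{-t^2y^2}\,\nu^o(dy)=0,
\]
respectively, for almost all $t$. In either case $\nu^o=0$. Conversely, the symmetry of all tail measures implies \eqref{eq:bal} by compactness. It remains to derive \eqref{eq:h} for $h=h_m$ from $\E\sum_ia_i^m\to0$.

The function $\phi(t):=\E(1-e^{-t^2Y^2})$ increases strictly from $0$ to $\P(Y\ne0)$. Define $F$ by $F(\phi(t)):=\E h_m(tY)$, and extend it continuously to $[0,1]$ by a constant. Then $|F(u)|\le u$. The formula $s^{-m}=\frac2{\Gamma(m/2)}\int_0^\infty t^{m-1}e^{-t^2s^2}dt$ gives
\begin{equation}\label{eq:lap}
\E\sum_ia_i^m=n\int_0^1(1-u)^{n-1}dF(u)=n(n-1)\int_0^1F(u)(1-u)^{n-2}du.
\end{equation}

As a function of $1-e^{-y^2}$, the quantity $|h_m(y)|$ is continuous on $[0,1]$ and Lipschitz on each $[0,c]$ with $c<1$. Hence, for each $\vp>0$ there is a $C_\vp$ such that
\[
|F(u')-F(u)|\le C_\vp(u'-u)+\vp u'\qquad(u\le u').
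\]
So, for any $u_k\downarrow0$, a subsequence of the functions $v\mapsto F(u_kv)/u_k$ converges locally uniformly to a continuous $F_\infty$ with $|F_\infty(v)|\le v$. Taking $n\sim\tau/u_k$ in \eqref{eq:lap}, we obtain $\int_0^\infty F_\infty(v)e^{-\tau v}dv=0$ for every $\tau>0$. Thus $F_\infty=0$, and so $F(u)=o(u)$. Since $\phi(1/x)\le g(x)$, this proves \eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $Y$ be balanced, and let $\tilde X_n:=\sum_ia_i\vp_iZ_i$ with independent Rademacher signs $\vp_i$. Then $\E e^{itX_n}-\E e^{it\tilde X_n}\to0$ for each real $t$.
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $Z$. Insert the signs one at a time. At step $j$, condition on $(Y_l)_{l\ne j}$ and put $x_j:=(\sum_{l\ne j}Y_l^2)^{1/2}$. The event $x_j=0$ has exponentially small probability and may be ignored. The conditional change in the characteristic function is the mean of $i\,h(Y_j/x_j)$, where
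\[
h(y):=\operatorname{Im}\chi\Big(\frac{ty}{\sqrt{1+y^2}}\Big)\ \omega\Big(\frac t{\sqrt{1+y^2}}\Big)
\]
and $\omega$ is the characteristic function of a standardized r.v.

These functions $h$ are odd. Since $\operatorname{Im}\chi(s)=o(s^2)$ at $0$ and $|\omega'|\le1$, the ratios $h/\kappa^2$ form a bounded equicontinuous family on $[-\infty,\infty]$. All limit points of $\mu_x$ are symmetric. Hence $|\E h(Y/x)|\le\eta(x)g(x)$ uniformly in $\omega$, for a bounded function $\eta$ vanishing at infinity. As $\kappa(Y_j/x_j)^2\le2a_j^2$, the total change is at most
\[
\E\sum_j\eta(x_j)\kappa(Y_j/x_j)^2+o(1)\le2\E\max_j\eta(x_j)+o(1).
\]
This tends to $0$, because $\min_jx_j\to\infty$ almost surely.
\end{proof}

\begin{proposition}\label{prop:fin}
Let $Z$ be standardized. Then $R/s_n\To G$ for some $s_n>0$ if and only if $Y\in\D$, or $Z$ is normal, or $Y$ is balanced and $|Z|$ is distributed as $|G|$. In that case $\sqrt n\,s_n\to1$.
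\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{eq:sstar}, \eqref{eq:Xn}, and Lemma~\ref{lem:sym}: given a nonzero vector $(a_i)$, the r.v.\ $X_n$ is standard normal in the second case, and $\tilde X_n$ is standard normal in the third.

For necessity, arrange the $a_i$ by decreasing absolute value, so that the $j$th is at most $j^{-1/2}$ in absolute value. Every subsequence has a further one along which the arranged sequence converges in distribution in $[-1,1]^{\mathbb N}$, say to $\alpha=(\alpha_j)$. Along it, $\E\sum_ia_i^m\to\E\sum_j\alpha_j^m$ for $m\ge3$. Since $\chi(s)=1-s^2/2+o(s^2)$, we also have
\[
X_n\To X:=\sum_j\alpha_jZ_j+\Big(1-\sum_j\alpha_j^2\Big)^{1/2}G,
\]
where $\alpha$, the $Z_j$, and $G$ are independent. The r.v.\ $X$ is standardized. By the convergence of types theorem, it is standard normal, and $\sqrt n\,s_n\to1$.

Suppose that $Y\notin\D$ and $Z$ is not normal. By Lemma~\ref{lem:taub} with $m=4$, some limit $\alpha$ has $\P(\alpha_1\ne0)>0$. Jensen's inequality gives $\E|X|^r\ge\E|\alpha_1|^r\E|Z|^r$ for $r\ge1$, so $Z$ has all moments. Let $m\ge3$ be the least order at which $Z$ has a nonzero cumulant $\gamma_m$. For every limit $\alpha$, conditioning on $\alpha$ gives
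\[
0=\E X^m-\E G^m=\gamma_m\E\sum_j\alpha_j^m.
\]
Hence $m$ is odd, and $\E\sum_ia_i^m\to0$ along the whole sequence. By Lemma~\ref{lem:taub}, $Y$ is balanced.

Lemma~\ref{lem:sym} now gives $\tilde X_n\To G$. If $\vp_1Z$ were not normal, the preceding argument would provide it with a nonzero cumulant of odd order, contrary to its symmetry. So $|Z|$ is distributed as $|G|$.
\end{proof}

\subsection{Both marginals with infinite variances}

\begin{proposition}\label{prop:inf}
Let $\E Y^2=\E Z^2=\infty$ and $R/s_n\To G$. If $\liminf\sqrt n\,s_n>0$, or if $\E|Y|+\E|Z|<\infty$, then $Y,Z\in\D$.
\end{proposition}

\begin{proof}
The idea is that the largest observations affect the denominator of $R$ but not its numerator.

\emph{Step 1.} We show that
\begin{equation}\label{eq:H}
1+|\bar Y|=o_P(s_nS_Y),\qquad1+|\bar Z|=o_P(s_nS_Z),\qquad ns_n\to\infty.
\end{equation}
If $\liminf\sqrt n\,s_n>0$, this follows from (F5). If the means are finite, then $\bar Z=O_P(1)$ and $S_Z=O_P(n)$. By symmetry, it then suffices to prove that $\theta:=\min(1,1/(s_nS_Z))\to0$ in probability.

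Fix a large $M$. Replace each $Z_i$ with $|Z_i|\le M$ by a fresh draw from the law of $Z$ given $|Z|\le M$, and mark the new quantities by primes. The differences $\zeta_i:=Z_i'-Z_i$ are iid, bounded, and symmetric, and their variance $v_M$ tends to infinity with $M$. Also, $S_Z'/S_Z\to1$ in probability. The r.v.
\[
T:=R'S_Z'-RS_Z=\sum_i\frac{Y_i-\bar Y}{S_Y}\,\zeta_i
\]
is bounded in $L^4$, and $\theta|T|\le(|R|+|R'|)/s_n+o_P(1)$. So $\limsup\E\theta^2T^2\le4$. On the other hand, averaging over permutations of the pairs $(Z_i,Z_i')$ gives
\[
\E\theta^2T^2=\P(S_Y>0)\,\E\Big[\frac{\theta^2}{n-1}\sum_i(\zeta_i-\bar\zeta)^2\Big]=v_M\E\theta^2+o(1).
\]
Letting $M\to\infty$ proves \eqref{eq:H}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:feller}
\lim_{M\to\infty}\limsup_{x\to\infty}\P(|Y|>Mx)/g_Y(x)=0,
\end{equation}
and likewise for $Z$. Otherwise there are sequences $x,M\to\infty$ such that $\P(|Y|>Mx)$ is of exact order $1/n$, where $n:=\lfloor1/g_Y(x)\rfloor$. Replace $Y_1$ by a draw $Y^*$ from the law of $Y$ given $|Y|>Mx$, and mark the new quantities by stars. Then
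\[
R^*=\frac{S_Y}{S_Y^*}\,R+\frac{Y^*-Y_1}{S_Y^*}\cdot\frac{Z_1-\bar Z}{S_Z}.
\]
On the event in (F4), $S_Y^*\sim|Y^*|$ and $S_Y/S_Y^*\to0$. By \eqref{eq:H}, $R^*=o_P(s_n)$ on that event. So $\P(|R^*|\le\vp_ns_n)>1/5$ for some $\vp_n\to0$, whereas $\P(|R|\le\vp_ns_n)\to0$. This contradicts (F3).

\emph{Step 3.} Put $x_n:=b_n(Y)$, $y_n:=b_n(Z)$, and
\[
A_n:=\sum_iY_i^2/x_n^2,\qquad B_n:=\sum_iZ_i^2/y_n^2.
\]
By \eqref{eq:feller}, $A_n=O_P(1)$. Since $g_Y(Mx)\le g_Y(x)/M+\P(|Y|>\sqrt M\,x)$, it also follows that $\liminf_nn\,g_Y(x_n/M)\to\infty$ as $M\to\infty$. Now $M^2A_n\ge\sum_i\kappa(MY_i/x_n)^2$, and the last sum has mean $n\,g_Y(x_n/M)$ and variance at most its mean. Thus $A_n$, and likewise $B_n$, is tight in $(0,\infty)$.

Let $e_n:=x_n\E\kappa(Y/x_n)$ and $e_n':=y_n\E\kappa(Z/y_n)$. By truncation and \eqref{eq:feller}, $\bar Y-e_n=O_P(x_n/n)$ and $\bar Z-e_n'=O_P(y_n/n)$. Then \eqref{eq:H} gives $1+|e_n|=o(s_nx_n)$, $1+|e_n'|=o(s_ny_n)$, and, together with (F5),
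\[
\frac R{s_n}=\frac{\sum_i\xi_i}{\sqrt{A_nB_n}}+o_P(1),\qquad\xi_i:=\frac{(Y_i-e_n)(Z_i-e_n')}{s_nx_ny_n}.
\]
So the vectors $(\sum_i\xi_i,A_n,B_n)$ are tight. They are sums of iid vectors that tend to $0$ in probability. Let $(X,A,B)$ be a subsequential limit, which is infinitely divisible.

For $0<\vp<1$ and any $M>0$, independence gives
\[
n\P(|\xi_1|>\vp,\ |Y_1|>\vp x_n)\le n\P(|Y|>Mx_n)+\frac1{\vp^2}\P\Big(|Z-e_n'|>\frac{\vp s_ny_n}{M+1}\Big).
\]
Hence the left side tends to $0$, and the same holds with the roles of $Y$ and $Z$ interchanged. So the L\'evy measure of the limit has no jumps common to $X$ and $(A,B)$. Being positive, $A$ and $B$ have no Gaussian part. Therefore $X$ is independent of $(A,B)$.

\emph{Step 4.} Since $X/\sqrt{AB}$ is standard normal, this independence implies $\E e^{cX^2}<\infty$ for some $c>0$. By (F2) and $\P(X>0)=1/2$, the r.v.\ $X$ is centered normal. Comparing second and fourth moments, we get $\E(AB)^{-2}=(\E(AB)^{-1})^2$. So $AB$ is constant, and hence so are the independent r.v.'s $A$ and $B$.

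This holds for every subsequential limit. By (F2) and \eqref{eq:feller}, $n\P(|Y|>x_n)\to0$. For $x_n\le x\le x_{n+1}$, we have $\P(|Y|>x)/g_Y(x)\le(n+1)\P(|Y|>x_n)$. Thus $Y\in\D$, and likewise $Z\in\D$.
\end{proof}

\subsection{The classification and examples}

Formula \eqref{eq:sstar}, Propositions~\ref{prop:fin} and \ref{prop:inf}, and the convergence of types theorem together yield

\begin{theorem}\label{th:ind}
Let $Y$ and $Z$ be independent and nondegenerate, and let $s_n>0$. Suppose that $\liminf\sqrt n\,s_n>0$, or that both means are finite, or that one of the variances is finite. Then $R/s_n\To G$ if and only if, possibly after interchanging $Y$ and $Z$, one of the following holds:
\begin{itemize}
\item[\rm(a)] $Y,Z\in\D$ and $s_n\sim s_n^*$, with $s_n^*$ as in \eqref{eq:sstar};
\item[\rm(b)] $Z$ is normal and $s_n\sim n^{-1/2}$;
\item[\rm(c)] $Z$ has a finite mean, $|Z-\E Z|$ is distributed as a multiple of $|G|$, $Y$ is balanced, and $s_n\sim n^{-1/2}$.
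\end{itemize}
\end{theorem}

For $s_n=n^{-1/2}$, this describes all independent pairs for which the usual test statistic $R\sqrt{(n-2)/(1-R^2)}$ is asymptotically standard normal.

\begin{example}
Let $Z:=|G|$ if $G^2\le2\ln2$, and $Z:=-|G|$ otherwise. Then $\E Z=0$, and $Z$ is bounded above, so it is not normal. By (c), $\sqrt n\,R\To G$ for every nondegenerate symmetric $Y$, for instance a Cauchy one. If $Y$ is the absolute value of a Cauchy r.v., then $Y$ is not balanced, and $R/s_n\To G$ holds for no $s_n$.
\end{example}

\begin{example}
In case (a), $\sqrt n\,s_n^*\to1$ if one of the variances is finite, by Proposition~\ref{prop:fin}. This can fail otherwise. Let $Y$ and $Z$ be symmetric, with $\P(|Y|>x)=\P(|Z|>x)=x^{-2}$ for $x\ge1$. Then $b_n(Y)^2\sim n\ln n$ and $b_n(YZ)^2\sim\frac12n\ln^2n$. So $\sqrt n\,R\To G/\sqrt2$.
\end{example}

\begin{example}\label{ex:log}
The restriction in Theorem~\ref{th:ind} cannot be removed. Let $Y$ be symmetric, and let $\P(\ln|Y|>x)=\P(Z>x)=1/x$ for $x\ge1$. None of (a)--(c) holds. Let $J$ be the index of the largest $|Y_i|$. The gap between the two largest $\ln|Y_i|$ is of order $n$ in probability, and so
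\[
R=\operatorname{sign}(Y_J)\,\frac{Z_J-\bar Z}{S_Z\sqrt{1-1/n}}+o_P(1/n).
\]
Here $Z_J=O_P(1)$ and $\bar Z/\ln n\to1$ in probability. Also, $S_Z^2/n^2$ converges to the law with Laplace transform $e^{-\sqrt{\pi t}}$, which is that of $\pi/(2G^2)$. Since $\operatorname{sign}(Y_J)$ is an independent Rademacher sign,
\[
\frac n{\ln n}\,R\To\sqrt{2/\pi}\;G.
\]
\end{example}

\section{Conclusion}\label{sec:concl}

At a nonzero correlation, Theorem~\ref{th:rho} identifies every population and every norming for which $R-\rho$ has a standard normal limit. At the usual rate, the fourth-moment condition is replaced by a finite nonzero variance of $\La$ and a weak moment condition of order $8/3$. No smooth transform with a nonvanishing derivative enlarges this class. Throughout the class, the usual plug-in standard error is consistent (Remark~\ref{rem:se}).

Under independence, Theorem~\ref{th:ind} identifies every population for which $\sqrt n\,R$ has a nondegenerate centered normal limit. Besides the two expected families, there is a third one, in which balanced heavy tails of one variable hide the skewness of the other.

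Two cases are not settled here. One is centering at $0$ for dependent pairs with an infinite variance. The other concerns independent pairs with both variances and at least one mean infinite, under normings with $\liminf\sqrt n\,s_n=0$. Example~\ref{ex:log} shows that further normal limits occur in the latter case.

\begin{thebibliography}{99}

\bibitem{breiman} Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} \textbf{10} 323--331.

\bibitem{CG} Chistyakov, G. P. and G\"otze, F. (2004). Limit distributions of Studentized means. \emph{Ann. Probab.} \textbf{32} 28--77.

\bibitem{cramer} Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton Univ. Press.

\bibitem{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{fisher} Fisher, R. A. (1915). Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population. \emph{Biometrika} \textbf{10} 507--521.

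\bibitem{GGM} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} \textbf{25} 1514--1531.

\bibitem{GZ} Gin\'e, E. and Zinn, J. (1994). A remark on convergence in distribution of $U$-statistics. \emph{Ann. Probab.} \textbf{22} 117--125.

\bibitem{hajek} H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} \textbf{32} 506--523.

\bibitem{kal} Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{KB} Koroljuk, V. S. and Borovskich, Yu. V. (1994). \emph{Theory of $U$-Statistics}. Kluwer.

\bibitem{LPXZ} Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.

\bibitem{LMRS} Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} \textbf{1} 788--809.

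\bibitem{maller} Maller, R. A. (1981). A theorem on products of random variables, with application to regression. \emph{Austral. J. Statist.} \textbf{23} 177--185.

\bibitem{MZ} Mason, D. M. and Zinn, J. (2005). When does a randomly weighted self-normalized sum converge in distribution? \emph{Electron. Comm. Probab.} \textbf{10} 70--81.

\bibitem{pin} Pinelis, I. (2019). An asymptotically optimal transform of Pearson's correlation statistic. arXiv:1907.11579.

\bibitem{PM} Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} \textbf{10} 1001--1063.

\bibitem{sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press.

\end{thebibliography}

\end{document}
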